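\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Trading Unverifiable Information when the Buyer Can Collude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong, Ma and Wu showed how a buyer can purchase unverifiable information without a trusted center. Their theorem forbids side payments, proves security only against traders who follow the protocol, and lets one irrational seller destroy the other's deposit.

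We give a protocol, \emph{BlindMatch}, without these three limitations. Our model has $N$ independent questions with a known finite prior, sellers who learn only a signal from each question, a buyer with fixed values, and no running costs. No coalition gains by departing from the protocol, even if it contains the buyer and uses side payments. Truth-telling is a strong subgame perfect equilibrium when the question orders are random and secret and data move only through the protocol. In that game, for stochastically relevant priors, every strong equilibrium is truthful up to relabeling, except with exponentially small probability. Given public coins and standard cryptography, the protocol is secure against any set of malicious traders, and sellers post no deposit.

In return, an honest trade is sometimes cancelled, with a probability that can be made $e^{-\Omega(N)}$. For priors of full support, we show that every collusion-proof protocol that rewards information by a fixed margin wastes at least $e^{-O(N)}$. Among protocols that protect honest sellers and pay uninformed sellers equally little, our probability of trade is arbitrarily close to optimal for every $N$.
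\end{abstract}

\section{Introduction}

Information is hard to sell. A buyer who has seen it need not pay, and a buyer who has not seen it cannot judge it. When it is an opinion, she may be unable to judge it at all. Following Kong, Ma and Wu~\cite{kmw}, think of a company that buys diagnoses of $N$ difficult cases from two hospitals.

Their protocol, SMind, sets the price by a peer prediction score, computes the score by secure multi-party computation (MPC), and enforces the exchange by deposits in a smart contract. Their main theorem \cite[Theorem 4.8]{kmw} says that SMind is trust-free, truthful and secure under three assumptions: the sellers initially do not know each other, the traders cannot make enforceable side payments, and privacy is worth more to the sellers than the cost of MPC. Security is proved against semi-honest traders. Robustness to an irrational seller is left as future work.

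The ban on side payments is hard to justify, since the blockchain that runs the trade can also run a side contract. Yet SMind needs it. With binary labels, the company can ask one hospital to flip every answer. The company flips the answers back, the score changes sign, and the other hospital is underpaid. No check in the protocol fails.

Theorem~\ref{thm:main} gives a trust-free protocol with the following properties, in the model of Section~\ref{sec:model}.
\begin{description}
\item[Collusion-proof] Following the protocol maximizes the total utility of every coalition. This holds even if the buyer rigs the question orders and obtains an accomplice's data privately.
\item[Truthful] If the orders are random and secret and data move only through the protocol, truth-telling is a strong subgame perfect equilibrium, with or without side payments. For stochastically relevant priors, every strong equilibrium is truthful up to relabeling (Definition~\ref{def:truthful}).
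\item[Secure and robust] Security holds against malicious traders. They can cancel the trade, but they cannot take an honest seller's money, or learn more than one bit about her answers without paying.
\item[Optimal] No robust protocol that pays uninformed sellers as little trades more often, up to a factor arbitrarily close to $1$.
\end{description}

There are two ideas. First, we fix the price and let the score determine the \emph{probability of trade}. The buyer then wants a high score, just as the sellers do. Second, the score measures how well the answers identify the secret matching between the two shuffled question lists. True signals give the best guesses of this matching, and so one inequality yields both the incentives and the optimality.

The improvement has costs. SMind always completes an honest trade and our protocol does not; Theorem~\ref{thm:lower} shows that some waste is unavoidable. We use public coins. Exact incentives require the traders to know the prior, apart from two cases in Remark~\ref{rem:prior}, which also gives a prior-free version with exponentially small gains from deviating. Finally, we ignore running costs. The third assumption of~\cite{kmw} therefore has no counterpart here, and we do not count its absence as an improvement.

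\subsection{Road map}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and tools. Section~\ref{sec:protocol} states the model, the protocol and the theorems, and Section~\ref{sec:proof} proves them. Section~\ref{sec:ext} treats more sellers, and Section~\ref{sec:end} lists open questions. The simulation proof is in the appendix.

\section{Related work}\label{sec:related}

\paragraph{Peer prediction}
Scoring a report against a peer's report goes back to Miller, Resnick and Zeckhauser~\cite{mrz}. Multi-task mechanisms include \cite{dg,safp,ks,dmi}. Schoenebeck and Yu~\cite{sy} use likelihood ratios to handle stochastically relevant priors. Frongillo~\cite{fro} studies strategies that depend on the whole list of signals, which we also allow. Turning a score into a lottery appears in \cite{mrz,zxps}. There the lottery decides a payment, while ours also decides delivery. Coalitions of reporters are studied in \cite{jf,hstx,zcz}. To our knowledge, none of these results covers a coalition containing the party who pays.

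\paragraph{Fair exchange and smart contracts}
FairSwap~\cite{fairswap} and zero-knowledge contingent payments~\cite{zkcp} sell goods that satisfy a public predicate. Our last stage is such a contingent payment. The closest work on malicious security is by Tian et al.~\cite{tian}, who combine data valuation inside MPC with atomic payment. Their buyer holds validation data, and either the buyer or all sellers must be honest. Having an MPC produce a publicly checkable proof is an idea from \cite{bdo,ob}. Our notion of collusion-proofness is modeled on the side-contract-proofness of Chung and Shi~\cite{chungshi}.

\paragraph{Statistics and contract theory}
Our score is a slightly smoothed most powerful permutation test in the sense of Lehmann and Stein~\cite{ls}, and the inequality in Lemma~\ref{lem:rank} is their argument. Recovering a matching from two shuffled samples is the problem of DeGroot, Feder and Goel~\cite{dfg}. Theorem~\ref{thm:lower} is in the spirit of MacLeod's result~\cite{mac} that incentives based on subjective evaluation must destroy surplus. Our contribution is to use the test as the rule for trade, and to prove the resulting guarantees and lower bounds.

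\section{Preliminaries}\label{sec:prelim}

\subsection{Equilibrium concepts}
A strategy profile is a \emph{strong Nash equilibrium} if no coalition has a joint deviation that raises the ex ante expected utility of all its members. It is strong \emph{with side payments} if no coalition can raise the sum of its members' expected utilities, which is a stronger requirement. As in~\cite{kmw}, a \emph{strong SPE} is a strong Nash equilibrium that is subgame perfect.

\subsection{Cryptographic building blocks}\label{sec:crypto}
We use three primitives. They exist in the common random string model under standard number-theoretic assumptions.
\begin{enumerate}
\item Universally composable MPC with abort for every efficient randomized function, against any number of static malicious corruptions~\cite{clos}.
\item Perfectly correct public-key encryption with labels, secure against chosen-ciphertext attacks, whose public keys can be encoded as random strings~\cite{cs}.
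\item Non-interactive proofs for NP that are adaptively sound and adaptively zero-knowledge for many statements~\cite{fls}.
\end{enumerate}
A trader \emph{commits} to a message by encrypting it under a public key read from the common string. The label is her identity and the session. The \emph{opening} is the message and the encryption randomness.

\subsection{Contingency tables}\label{sec:types}
Let $\Sigma_1,\Sigma_2$ be finite sets of size at least $2$, and let $d=|\Sigma_1||\Sigma_2|$. The \emph{table} $T$ of $N$ pairs in $\Sigma_1\times\Sigma_2$ counts how often each pair occurs. We write $I(Q)$ for the mutual information of a joint distribution $Q$, in nats, and $I(T)$ for $I(T/N)$.

We use three facts \cite[Chapter 11]{ct}. There are at most $(N+1)^d$ tables. Independent draws from $P$ have table $T$ with probability at most $e^{-N\,\mathrm{KL}(T/N\|P)}$. A multinomial coefficient with total $N$, $k$ cells and empirical entropy $H$ lies between $(N+1)^{-k}e^{NH}$ and $e^{NH}$.

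\subsection{Smart contract}
The contract is a public program that holds funds and has no secrets. It processes a timely message before the deadline of the current stage. It can draw public random coins, which also supply the common string.

\section{BlindMatch: A Collusion-proof Information Trade Protocol}\label{sec:protocol}

\subsection{Model and setting}\label{sec:model}
A buyer $\B$ has a fixed set of $N\ge2$ questions. On question $t$, sellers $\Se_1,\Se_2$ receive signals $(X_t,Y_t)\in\Sigma_1\times\Sigma_2$. The pairs are independent with distribution $P$, which has rational entries and is known to the traders. The buyer has no signal. We call $P$ \emph{stochastically relevant} if every two rows are linearly independent, and so are every two columns.

An \emph{information trade protocol} (ITP) instructs the buyer to present the questions in independent uniform orders $\pi_1,\pi_2$. The sellers see the lists $x=X\circ\pi_1$ and $y=Y\circ\pi_2$, and submit answers $\hat x\in\Sigma_1^N$ and $\hat y\in\Sigma_2^N$. The \emph{matching} $\mu=\pi_2^{-1}\pi_1$ links the positions that hold the same question. Put $M=N!$ and, for each permutation $\nu$,
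\[
L_{x,y}(\nu)=\prod_{t=1}^N P(x_t,y_{\nu(t)}).
\]
With honest orders,
\begin{equation}\label{eq:law}
\Pr[x,y,\mu]=L_{x,y}(\mu)/M .
\end{equation}

\begin{assumption}[A priori similar]\label{as:similar}
A seller learns nothing from a question except her signal.
\end{assumption}

The sellers may know each other and exchange their lists, but they cannot recognize by inspection which of their questions coincide. In~\cite{kmw} this is prevented by keeping the sellers apart; see \cite{cfsy} for a similar condition. Some such condition is necessary, since sellers who know the matching can imitate honest play by sampling fake signals from $P$.

\begin{assumption}[Fixed values]\label{as:value}
A seller's utility is her net revenue. The buyer's utility is her value minus her payments. If she obtains data from the set $J\subseteq\{1,2\}$ of sellers, her value is at most $V(J)$, with equality if she obtains their true signals. Here $V(\emptyset)=0$. The prices $p_1,p_2$ satisfy $0<p_i<V(J\cup\{i\})-V(J)$ whenever $i\notin J$.
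\end{assumption}

In particular, merely learning whether the trade may proceed has no value. The surpluses of a completed trade are $\sigma_{\Se_i}=p_i$ and $\sigma_\B=V(\{1,2\})-p_1-p_2$, all positive. For a coalition $C$, let $\sigma_C$ be the sum over its members.

\subsection{Protocol design goals}
An ITP is \emph{trust-free} if it uses no trusted center and does not presuppose that any particular trader is honest~\cite{kmw}. Security is defined by comparison with the following ideal process, for a given pass probability $q$.

\begin{definition}[Ideal trade]\label{def:ideal}
After all traders sign, the buyer submits a matching $\hat\mu$ and sends out the questions. The sellers submit $\hat x,\hat y$. Anyone may submit $\bot$ instead. A uniform $U\in[0,1]$ is then announced. The \emph{verdict} is $b=1$ if everyone signed, no input is $\bot$ and $U<q(\hat x,\hat y,\hat\mu)$; otherwise $b=0$. Deviating traders learn $b$ first and may withhold it from any other trader. Each seller $\Se_i$ who learns that $b=1$ may \emph{sell}: the buyer receives her answers, she receives $p_i$ from the buyer, and the sale is announced.
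\end{definition}

\begin{definition}[Secure, robust, sound]
An ITP is \emph{secure} if, for every efficient adversary that statically corrupts any set of traders, there is an efficient simulator in the ideal trade such that views, outputs and payments are jointly indistinguishable in the two processes.

It is \emph{robust} if a seller who follows it, with whatever answers, never loses money and receives at least $p_i$ whenever her answers are delivered.

It is \emph{$\alpha$-sound} if, when the buyer is honest and the sellers submit any two fixed lists, $\Se_i$ earns at most $\alpha p_i$ in expectation.
\end{definition}

As in~\cite{kmw}, the analysis of incentives treats the cryptography as unbreakable. Our games are therefore played on the ideal trade, and the real protocol adds a negligible error for efficient traders. Signing is simultaneous. Answers may be any randomized function of everything a seller knows. We consider two games.
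\begin{itemize}
\item In the \emph{open game}, the buyer chooses the orders and $\hat\mu$ as she likes. Members of a coalition communicate freely and may hand over data outside the protocol.
\item In the \emph{closed game}, the random order condition of \cite[Assumption 3.7]{kmw} is enforced. Nature draws the orders and hides them until the end, and $\hat\mu=\mu$ unless the buyer submits $\bot$. Data reach the buyer only through sales. The sellers still communicate freely.
\end{itemize}

\begin{definition}[Collusion-proof ITP]
An ITP is collusion-proof if in the open game, for every coalition facing honest outsiders, the following behavior maximizes total expected utility. All members follow the protocol truthfully and, if the buyer is a member, the member sellers also give her their signals privately.
\end{definition}

No protocol can stop a seller from giving her own data to the buyer. The definition says that this option creates no reason to cheat inside the protocol.

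\begin{definition}[Truthful ITP]\label{def:truthful}
A profile is \emph{truthful up to relabeling} if almost surely both of the following hold.
\begin{enumerate}
\item[(i)] A seller whose strategy does not use the other seller's signals gives different answers to questions on which she has different signals.
\item[(ii)] If every pair in the support of $P$ occurs among the $N$ questions, then $\hat x=f\circ x$ and $\hat y=g\circ y$ for permutations $f,g$ of the alphabets, which may depend on the play.
\end{enumerate}
An ITP is truthful if, in the closed game, truth-telling is a strong SPE even with side payments, and every strong Nash equilibrium is truthful up to relabeling.
\end{definition}

The condition in (ii) fails with probability $e^{-\Omega(N)}$. For a seller who applies one randomized rule to each question separately, (i) forces that rule to be a permutation for every $N\geq 2$. Relabelings also tie with truth-telling in SMind, where sellers are taken to break the tie honestly. Lemma~\ref{lem:unique} narrows down which relabelings can occur here.

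\subsection{BlindMatch: description and properties}

\paragraph{The matching test}
Fix an integer $1\le K\le M/2$ and a rational $\eta\in(0,1)$. Put $\alpha=K/M$ and
\[
w_k=(1-\eta)\,\mathbf 1[k\le K]+2\eta\alpha\,\frac{M-k}{M-1},\qquad k=1,\dots,M.
\]
These weights lie in $[0,1]$, decrease strictly, and have mean $\alpha$. Given answers $\hat x,\hat y$, sort all $M$ matchings by decreasing $L_{\hat x,\hat y}$, breaking ties uniformly at random. Define
\[
q(\hat x,\hat y,\mu)=\E\big[w_{\text{rank of }\mu}\big].
\]
Up to the $\eta$ term, the answers pass if the matching is among their $K$ best guesses. By construction,
\begin{equation}\label{eq:mean}
\sum_\mu q(\hat x,\hat y,\mu)=\alpha M .
\end{equation}

Reordering either list only renames the matchings. Hence $q$ depends only on the table $T$ of the pairs $(\hat x_t,\hat y_{\mu(t)})$. If $T$ has row sums $r_a$ and column sums $s_c$, the number of matchings with table $T$ is
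\begin{equation}\label{eq:count}
\prod_a r_a!\,\prod_c s_c!\Big/\prod_{a,c}T(a,c)!\,.
\end{equation}
For fixed alphabets, $q$ can therefore be computed in polynomial time by listing the tables. Table~\ref{tab:protocol} gives the protocol, with security parameter $\kappa$.

\begin{table}[ht]
\caption{BlindMatch. A missing or visibly malformed message in the first three stages cancels the trade and refunds the buyer.}\label{tab:protocol}
\centering
\begin{tabular}{p{0.95\textwidth}}
\toprule
\textbf{Sign Smart Contract.} The traders agree on $P,K,\eta,p_1,p_2$. The buyer escrows $p_1+p_2$ and posts a public encryption key.\\
\midrule
\textbf{Assign Questions.} The buyer draws $\pi_1,\pi_2$ and posts a commitment to $\mu$. She privately sends $\Se_i$ the questions in order $\pi_i$.\\
\midrule
\textbf{Submit Answers.} Each seller posts a commitment to her answers. The contract then draws a uniform $\kappa$-bit number $U\in[0,1)$.\\
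\midrule
\textbf{Test.} Let \textsc{Pass} be the NP statement that the three commitments contain well-formed $\hat\mu,\hat x,\hat y$ with $U<q(\hat x,\hat y,\hat\mu)$. The three traders run an MPC on their openings. It outputs a zero-knowledge proof of \textsc{Pass} if the openings witness it, and ``fail'' otherwise.\\
\midrule
\textbf{Sell.} A seller who received the proof posts it, along with her answers encrypted under the buyer's key and a zero-knowledge proof that these are her committed answers. If both proofs verify, the contract pays her $p_i$, once. At the deadline it returns the remaining escrow to the buyer.\\
\bottomrule
\end{tabular}
\end{table}

Let $\rho$ be the probability that truthful traders complete the trade. Put
\[
R=\frac1N\log\frac1\alpha,\qquad \delta=\frac{2d\log(N+1)}{N},\qquad
\mathcal E(r)=\min\{\mathrm{KL}(Q\|P): I(Q)\le r\}.
\]
By compactness, $\mathcal E(r)>0$ for $0\le r<I(P)$.

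\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{as:similar} and~\ref{as:value}, and with the primitives and contract of Section~\ref{sec:prelim}, BlindMatch is trust-free, takes no deposit beyond the price, and has the following properties.
\begin{enumerate}
\item[(a)] It is collusion-proof.
\item[(b)] It is truthful if $P$ is stochastically relevant.
\item[(c)] It is secure and robust.
\item[(d)] It is $\alpha$-sound, and $\rho\ge(1-\eta)\rho^*$. Here $\rho^*$ is the largest probability of truthful trade in any robust $\alpha$-sound ITP, even one with a trusted center. Moreover,
\[
1-\rho\le\eta+(N+1)^d e^{-N\mathcal E(R+\delta)} .
\]
\end{enumerate}
\end{theorem}

For example, let $\eta=2^{-N}$ and let $R$ tend to a limit in $(0,I(P))$. Then uninformed sellers pass, and honest sellers fail, with exponentially small probability.

The next theorem shows that some waste remains even if robustness is given up. Consider any ITP, with arbitrary payments and deposits but no outside subsidy. For a run in which everyone follows the protocol with given answers to the questions, let $h$ be the probability that $\Se_1$'s answers are delivered. Let $z\ge0$ be the expected amount of money that the three traders lose in total. With $v=V(\{1,2\})-V(\{2\})$, the \emph{waste} is $\omega=v(1-h)+z$.

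\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:value}, let $P$ have full support and marginals $P_1,P_2$, and let $\gamma=\min_{a,c}P(a,c)/(P_1(a)P_2(c))$. Suppose an ITP is collusion-proof, and $\Se_1$ loses at least $\Delta>0$ in expectation by replacing her signals with independent draws from $P_1$. Then its expected waste under truth-telling is at least $\Delta\gamma^N$.
\end{theorem}

\section{Proof of Main Theorem}\label{sec:proof}
Table~\ref{tab:protocol} uses no trusted center and no seller deposit. We prove (a) and (b) first, then (c), then (d) and Theorem~\ref{thm:lower}.

\subsection{Truthfulness proof: game theoretic analysis}
We go backward through the stages. The last stage reduces every coalition's goal to making $b=1$. The earlier stages show that truth-telling does this best.

\subsubsection{Test and Sell}
Let $J_C$ be the set of sellers in $C$ if $\B\in C$, and let $J_C=\emptyset$ otherwise.

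\begin{lemma}\label{lem:pay}
In the closed game, trader $j$ has utility at most $\sigma_j b$, with equality under truth-telling. In the open game, a coalition $C$ facing honest outsiders has total utility at most
\[
V(J_C)+b\,\big(\sigma_C-V(J_C)\big).
\]
Equality holds if $C$ follows the protocol truthfully and the sellers in $J_C$ give the buyer their signals. The coefficient of $b$ is nonnegative, and it is zero when $C$ contains all three traders.
\end{lemma}

\begin{proof}
A seller earns at most $p_i b$, which settles all claims about sellers alone. Let $\B\in C$, and let $J$ consist of $J_C$ and the sellers who sell. Payments within $C$ cancel, so its utility is at most $V(J)-\sum_{i\in J\setminus J_C}p_i$. By Assumption~\ref{as:value}, this expression increases with $J$, from $V(J_C)$ at $J=J_C$ to $\sigma_C$ at $J=\{1,2\}$. If $b=0$ then $J=J_C$. If $b=1$ and everyone follows the protocol, then $J=\{1,2\}$. The same computation with $J_C=\emptyset$ covers the buyer in the closed game.
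\end{proof}

\subsubsection{Submit Answers}
Let $L^{(1)}_{x,y}\ge\dots\ge L^{(M)}_{x,y}$ be the values of $L_{x,y}$ in sorted order.

\begin{lemma}\label{lem:rank}
For all lists $x,y,\hat x,\hat y$,
\[
\sum_\mu L_{x,y}(\mu)\,q(\hat x,\hat y,\mu)\le\sum_k w_kL^{(k)}_{x,y}.
\]
Equality holds if $(\hat x,\hat y)=(x,y)$. Whenever equality holds, all matchings $\nu,\nu'$ satisfy
\begin{equation}\label{eq:order}
L_{x,y}(\nu)>L_{x,y}(\nu')\ \Longrightarrow\ L_{\hat x,\hat y}(\nu)>L_{\hat x,\hat y}(\nu').
\end{equation}
\end{lemma}

\begin{proof}
The left side is the average of $\sum_k w_kL_{x,y}(\nu_k)$ over the enumerations $\nu_1,\dots,\nu_M$ along which $L_{\hat x,\hat y}$ is nonincreasing. By the rearrangement inequality, each such sum is at most the right side. As $w$ decreases strictly, a sum equals the right side exactly when $L_{x,y}$ is also nonincreasing along the enumeration. If \eqref{eq:order} fails, one of the enumerations puts $\nu'$ before $\nu$, and its sum is strictly smaller.
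\end{proof}

By \eqref{eq:law}, it follows that
\begin{equation}\label{eq:rho}
\rho=\frac1M\sum_{x,y}\sum_k w_kL^{(k)}_{x,y}.
\end{equation}

\begin{lemma}\label{lem:hidden}
In the closed game, and in the open game with an honest buyer, $\Pr[b=1]\le\rho$. If equality holds, then almost surely all inputs are submitted and \eqref{eq:order} holds.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:similar}, the answers and the decisions to quit are independent of $\mu$ given $(x,y)$. Let $\Pr[\hat x,\hat y\mid x,y]$ be the probability that nobody quits and these answers are submitted. By \eqref{eq:law},
\[
\Pr[b=1]=\frac1M\sum_{x,y}\sum_{\hat x,\hat y}\Pr[\hat x,\hat y\mid x,y]\sum_\mu L_{x,y}(\mu)\,q(\hat x,\hat y,\mu).
\]
Apply Lemma~\ref{lem:rank} to each inner sum and compare with \eqref{eq:rho}. Since $w_1>0$, the bound on the inner sum is positive for every $(x,y)$ that can occur. Quitting with positive probability therefore makes the inequality strict.
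\end{proof}

Call $(f,g)$ a \emph{symmetry} of a full-support $P$ if it preserves all odds ratios $\frac{P(a,c)P(a',c')}{P(a,c')P(a',c)}$.

\begin{lemma}\label{lem:unique}
Let $P$ be stochastically relevant. A profile of the closed game with $\Pr[b=1]=\rho$ is truthful up to relabeling. If $P$ also has full support, there is $m=m(P)$ such that, almost surely, the relabeling is a symmetry whenever each pair of signals occurs at least $m$ times.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hidden}, \eqref{eq:order} holds almost surely. We treat $\Se_1$; the argument for $\Se_2$ is the same. Let $x_t=a\ne a'=x_{t'}$. Stochastic relevance gives $c,c'$ with
\[
P(a,c)P(a',c')>P(a,c')P(a',c).
\]
Suppose some $\nu$ has $L_{x,y}(\nu)>0$, $y_{\nu(t)}=c$ and $y_{\nu(t')}=c'$. Exchanging $\nu(t)$ and $\nu(t')$ lowers $L_{x,y}$. By \eqref{eq:order} it lowers $L_{\hat x,\hat y}$, which forces $\hat x_t\ne\hat x_{t'}$.

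For (i), take any $x$ that can occur. Choose $y$ with $y_t=c$, $y_{t'}=c'$ and $L_{x,y}(\id)>0$. Then $(x,y)$ can occur, and $\nu=\id$ shows that $\hat x_t\ne\hat x_{t'}$ almost surely given $(x,y)$. The law of $\hat x$ given $x$ does not depend on $y$, so this holds given $x$ alone.

For (ii), the pairs $(a,c)$ and $(a',c')$ occur under the true matching. Permuting positions with equal $x$-signals turns that matching into a suitable $\nu$. So different signals receive disjoint sets of answers. All $|\Sigma_1|$ signals occur and there are only $|\Sigma_1|$ answers, so each of these sets is a singleton.

For the last claim, let $\Lambda$ be the orthogonal projection of the matrix $(\log P(a,c))$ onto the matrices with zero row and column sums. Put $\Lambda'(a,c)=\Lambda(f(a),g(c))$. If $(f,g)$ is not a symmetry, then $\Lambda'\ne\Lambda$. The two have equal norms, so $D=\Lambda-\Lambda'$ satisfies
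\[
\langle D,\Lambda\rangle>0>\langle D,\Lambda'\rangle .
\]
By rational approximation and scaling, some integer matrix $D$ with zero row and column sums satisfies the same inequalities. Let $m\ge1$ bound the absolute values of its entries, over all the finitely many such $(f,g)$. If the true table $T$ has all entries at least $m$, then $T+D$ is the table of some matching $\nu$. Passing from $\mu$ to $\nu$ changes $\log L_{x,y}$ by $\langle D,\Lambda\rangle>0$ and $\log L_{f\circ x,g\circ y}$ by $\langle D,\Lambda'\rangle<0$. This contradicts \eqref{eq:order}.
\end{proof}

\subsubsection{Assign Questions}
A buyer who colludes with one seller knows the matching, so Lemma~\ref{lem:hidden} does not apply. The exchangeability of the honest seller's signals replaces secrecy.

\begin{lemma}\label{lem:buyer}
In the open game, if at least one seller is honest, then $\Pr[b=1]\le\rho$.
\end{lemma}

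\begin{proof}
Say $\Se_1$ is honest. Quitting gives $b=0$, so assume nobody quits. Let $u_t$ be the answer of $\Se_2$ that $\hat\mu$ pairs with $\Se_1$'s answer to question $t$. Since $q$ depends only on the table, the pass probability is $q(X,u,\id)$. The other two traders choose the orders, $\hat\mu$ and $\hat y$ from $Y$ and their own coins. Hence $u$ is independent of $X$ given $Y$, and
\[
\Pr[b=1]=\sum_{y,u}\Pr[u\mid Y=y]\sum_x L_{x,y}(\id)\,q(x,u,\id).
\]
For any $\nu$, the substitution $x\mapsto x\circ\nu^{-1}$ turns the inner sum into $\sum_xL_{x,y}(\nu)\,q(x,u,\nu)$. Averaging over $\nu$ and applying Lemma~\ref{lem:rank} bounds it by $\frac1M\sum_x\sum_kw_kL^{(k)}_{x,y}$. Now sum over $u$ and $y$ and use \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of (a)]
A coalition that omits some trader faces an honest buyer or an honest seller. By Lemma~\ref{lem:hidden} or~\ref{lem:buyer}, $\Pr[b=1]\le\rho$. By Lemma~\ref{lem:pay}, its expected utility is at most $V(J_C)+\rho(\sigma_C-V(J_C))$. The coalition of all traders obeys the same bound, since its coefficient of $b$ is zero. In each case the prescribed behavior attains the bound.
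\end{proof}

Without any private handover, truth-telling gives $C$ the utility $\rho\sigma_C$. So all that a side deal can add is $(1-\rho)V(J_C)$, which comes from trading the members' own data after a failed test.

\begin{proof}[Proof of (b)]
By Lemmas~\ref{lem:pay} and~\ref{lem:hidden}, every profile of the closed game gives trader $j$ at most $\sigma_j\Pr[b=1]\le\sigma_j\rho$. Truth-telling gives all traders these maxima at once, so it is strong even with side payments.

The same argument applies to the subgame that begins after everyone signs. There is no other proper subgame containing a decision. Indeed, renaming the questions changes nature's move without changing anyone's observations, so every later information set meets several branches of that move. Thus truth-telling is subgame perfect.

If a profile has $\Pr[b=1]<\rho$, all three traders gain strictly by switching to truth-telling. So every strong Nash equilibrium has $\Pr[b=1]=\rho$, and Lemma~\ref{lem:unique} applies.
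\end{proof}

\subsection{Security proof: cryptographic analysis}
A seller puts no money into the contract. Her answers are delivered by the same message that triggers her payment, and that payment is already in escrow. So the protocol is robust. The commitments fix all inputs before $U$ is drawn, the MPC reveals only the verdict, and the two proofs tie each payment to tested answers. Appendix~\ref{app} turns these observations into a simulation, which completes (c).

\subsection{Optimality proof: statistical analysis}

\begin{proof}[Proof of (d)]
Fixed lists pass with probability $\alpha$ by \eqref{eq:mean}, so BlindMatch is $\alpha$-sound.

Take any robust $\alpha$-sound ITP. Let $h(x,y,\mu)\in[0,1]$ be the probability that $\Se_1$'s answers are delivered when everyone follows the protocol with lists $x,y$ and matching $\mu$. Robustness gives $\Se_1$ an expected payment of at least $p_1h(x,y,\mu)$. Soundness then gives $\sum_\mu h(x,y,\mu)\le K$ for all $x,y$. By \eqref{eq:law}, the probability of truthful trade is at most
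\[
\frac1M\sum_{x,y,\mu}L_{x,y}(\mu)\,h(x,y,\mu)\le\frac1M\sum_{x,y}\sum_{k\le K}L^{(k)}_{x,y}.
\]
Our test with $\eta=0$ attains the right side, which is therefore $\rho^*$. By \eqref{eq:rho}, $\rho\ge(1-\eta)\rho^*$.

It remains to bound $\rho^*$. By \eqref{eq:count}, the fraction of matchings with a feasible table $T$ is $\binom NT/\big(\binom Nr\binom Ns\big)$, a ratio of multinomial coefficients. Since $|\Sigma_1|+|\Sigma_2|\le d$, Section~\ref{sec:types} gives
\begin{equation}\label{eq:frac}
(N+1)^{-d}e^{-NI(T)}\le\frac{\#\{\text{matchings with table }T\}}{M}\le(N+1)^de^{-NI(T)}.
\end{equation}
For any $x,y$, the matchings whose table has $I(T)>R+\delta$ thus form a fraction at most $(N+1)^{2d}e^{-N(R+\delta)}=\alpha$. So there are at most $K$ of them, and their total likelihood is at most that of the best $K$. For the table $T$ of the true signals, this gives
\[
1-\rho^*\le\Pr[I(T)\le R+\delta]\le(N+1)^de^{-N\mathcal E(R+\delta)}.
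\]
Finally, $1-\rho\le\eta+1-\rho^*$.
\end{proof}

The rate $R$ is also a quality threshold. By \eqref{eq:mean} and \eqref{eq:frac}, answers with table $T$ pass with probability at most $(N+1)^de^{-N(R-I(T))}$, however they were produced.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau$ be the expected net payment to $\Se_1$, as a function of the answers. Write $\E_P$ and $\E_\otimes$ for expectations over answers drawn from $P^N$ and $(P_1\times P_2)^N$. The hypothesis on $\Se_1$ says that $\E_\otimes\tau\le\E_P\tau-\Delta$.

Let $\Se_2$ give her true signals to the buyer privately. Their total utility is then
\[
V(\{2\})+vh-\tau-z=V(\{1,2\})-\tau-\omega .
\]
They may feed the protocol independent draws from $P_2$, so collusion-proofness gives $\E_\otimes(\tau+\omega)\ge\E_P(\tau+\omega)$. Hence
\begin{equation}\label{eq:gap}
\E_\otimes\omega\ge\E_P\omega+\Delta\ge\Delta .
\end{equation}
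Since $\omega\ge0$ and $P^N\ge\gamma^N(P_1\times P_2)^N$ pointwise, $\E_P\omega\ge\gamma^N\Delta$.
\end{proof}

In SMind the waste does not depend on the answers, so \eqref{eq:gap} fails. No choice of deposits makes it collusion-proof.

\begin{remark}[Knowledge of the prior]\label{rem:prior}\normalfont
The test uses $P$ only to sort matchings. For positively correlated binary labels with full support, it sorts them by the number of agreements, whatever $P$ is. Next, suppose the signals are posterior forecasts of a label $Z$, range over finite sets, and are independent given $Z$. Then $P(a,c)/(P_1(a)P_2(c))=\sum_\ell a(\ell)c(\ell)/\Pr[Z=\ell]$, as in~\cite{ks}. Dividing by the marginals does not change the order, so only the law of $Z$ is needed, as in SMind.

If nothing is known about $P$, use $q=\mathbf 1[I(T)>R+\delta]$, a threshold form of Goppa's universal decoder~\cite{goppa}. The proof of (c) is unchanged. By the proof of (d), this version is $\alpha$-sound and fails with probability $\beta\le(N+1)^de^{-N\mathcal E(R+\delta)}$. By Lemma~\ref{lem:pay}, no coalition gains more than $\beta\sigma_C$ over truth-telling. We do not claim exact incentives or uniqueness for this version.
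\end{remark}

\section{Extension to multiple sellers}\label{sec:ext}
Fix a number $n$ of sellers, whose signals have a known joint prior. Let the buyer's values be additive: $V(J)=\sum_{i\in J}v_i$ with $v_i>p_i>0$. She commits to all $n$ orders. For each $i$, the MPC aligns the other sellers' answers into one list of tuples and runs the matching test between $\Se_i$ and that list. This yields a verdict $b_i$, and $\Se_i$ may sell if $b_i=1$.

\begin{proposition}
Under Assumptions~\ref{as:similar} and~\ref{as:value} with additive values, this protocol is robust, and collusion-proof against coalitions of every size. It is secure for the ideal trade with $n$ verdicts. If the buyer is honest and no answer depends on $\Se_i$'s signals, then $\Pr[b_i=1]\le\alpha$, even if all sellers collude.
\end{proposition}

\begin{proof}
Let $\rho_i$ be the truthful pass probability of test $i$. If $\B\in C$, the coalition's utility is at most $\sum_{\Se_i\in C}v_i+\sum_{\Se_i\notin C}b_i(v_i-p_i)$. Each $\Se_i\notin C$ is honest. Lemma~\ref{lem:buyer}, with the other sellers treated as one, gives $\Pr[b_i=1]\le\rho_i$.

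If $\B\notin C$, the utility is at most $\sum_{\Se_i\in C}b_ip_i$. Let $x$ be $\Se_i$'s list and let $y$ list the other signals in the buyer's order, so that the matching is $\pi_i$. Given $(x,y)$, the other orders and all answers are jointly independent of $\pi_i$. The proof of Lemma~\ref{lem:hidden} gives $\Pr[b_i=1]\le\rho_i$.

In both cases the prescribed behavior attains all these bounds together. If no answer depends on $x$, the two tested lists are independent of $\pi_i$, and \eqref{eq:mean} gives the last claim. The proof of Theorem~\ref{thm:main}(c) applies with one statement \textsc{Pass} per seller.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}
Letting a permutation test decide whether trade occurs gives the buyer and the sellers a common goal. In our model this removes the need to forbid side payments or to take deposits from sellers, at an exponentially small cost that cannot be reduced to zero.

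Three questions remain. Can exact incentives be kept for an unknown prior on three or more labels? Can they be kept when answering takes effort, or when the buyer's value depends on the realized signals? And with many sellers, can honest ones be guaranteed a sale despite a malicious minority, without losing exact collusion-proofness?

\appendix
\section{Formal security proof}\label{app}
Fix an efficient adversary and a set of corrupted traders. The questions travel in the same way in the real and ideal processes. The honest inputs may be arbitrary, and correlated with what the adversary knows. By composability, we may replace the MPC by an ideal call with abort.

\paragraph{The simulator}
The simulator runs the contract internally. It generates the commitment key together with its secret key, and it uses a simulated string for the proofs. If the buyer is honest, it generates her public key. It then proceeds as follows.
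\begin{enumerate}
\item It posts commitments to zeros for the honest traders. It decrypts each corrupted trader's commitment and submits the result to the ideal trade, or $\bot$ if the result is missing or malformed.
\item It posts the first $\kappa$ bits of the ideal $U$.
\item It answers the MPC call with a simulated proof of \textsc{Pass} if the corrupted openings are valid and $b=1$, and with ``fail'' otherwise. It withholds a verdict $b=1$ from each honest trader who would not receive a proof. (If nobody is corrupted, the call is invisible, and the proof is simulated when a sale is announced.)
\item When an honest seller sells, it posts a ciphertext with simulated proofs. If the buyer is corrupted, the ciphertext encrypts the answers supplied by the ideal trade. Otherwise it encrypts zeros.
\item When the contract accepts a corrupted seller's sale, it sells in the ideal trade. If $b=0$, it halts instead.
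\end{enumerate}

\paragraph{Indistinguishability}
We pass from the real process to the simulation in four steps.

First, generate the commitment key together with its secret key. Compute $b$ as in the ideal trade, from the honest inputs and the decrypted corrupted commitments. Halt if a sale is accepted while $b=0$. On a sale, let an honest buyer output the seller's input so determined, without decrypting the posted ciphertext. Encryption is perfectly correct, so these changes matter only if a false statement is proved or if truncating $U$ changes the verdict. The first event is negligible by soundness. The second has probability at most $2^{-\kappa}$, since the inputs are fixed before $U$ is drawn.

Second, simulate the proof string and all proofs made by the MPC or by honest sellers. Each of these proofs had a valid witness, so zero knowledge makes the change indistinguishable. From now on the randomness of honest ciphertexts is never used again after encryption.

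Third, replace the honest commitments, one at a time, by commitments to zeros. Corrupted traders' commitments carry different labels, so a reduction can decrypt them with its oracle. Chosen-ciphertext security makes each replacement indistinguishable.

Fourth, if the buyer is honest, replace the ciphertexts that honest sellers post for her by encryptions of zeros. Her secret key has not been used since the first step, so this is indistinguishable too.

The resulting process is the ideal trade with the simulator above. \qed

\end{document}
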